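# A Linear Lower Bound for Pointwise Linearization Methods in Function Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast methods of Proximal Newton type can converge on the convex version of the model problem of Pötzl, Schiela and Jaap, a non-quadratic integral functional on $H_0^1$ in at least two dimensions. We admit every method which solves one elliptic subproblem per step and builds its coefficients pointwise from earlier gradients, subject to bounds that are fixed in advance but may grow arbitrarily fast. For a residual set of loads in $H^{-1}$, none of these methods has an R-linear rate below $1/216$ times the contraction factor of the Proximal Gradient method. This holds for exactly solved subproblems if the coefficients depend Lipschitz-continuously on the gradients. For measurable dependence it holds in the worst case over inexact solutions, however small the prescribed tolerances are. The proof uses nested laminates of which each subproblem can uncover only one further level.

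## 1 Introduction

In this work we ask whether the local acceleration of the inexact Proximal Newton method of Pötzl, Schiela and Jaap [15] can be retained without semi-smoothness. We study the problem

$$
\min_{u\in X}F_\rho(u):=\int_\Omega W(\nabla u)\,dx+\rho(u)+g(u) \tag{1.1}
$$

on $X=H_0^1(\Omega,\mathbb R^m)$, where $\rho\in X^*$ is a load and

$$
W(\xi):=\tfrac12|\xi|^2+\alpha\max(|\xi|-1,0)^2,\qquad g(u):=c\int_\Omega|u|_1\,dx .
$$

This is the model problem of [15, Section 6] with a general load and without the non-convex term of order zero.

By [15, Theorem 3.2], which extends the exact case [14], the method converges superlinearly if the derivative of the smooth part is semi-smooth and the regularization parameters and forcing terms tend to zero. The authors point out that a norm gap puts their model problem outside this theory. Their computations on a fixed mesh show local acceleration nevertheless. One may therefore hope that the theorem extends to (1.1), if not for the generalized Hessian then for a better second order model, which their framework leaves free.

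That non-smooth superposition operators need a norm gap for semi-smoothness is classical, cf. [10, 17], and recent Hilbert space results such as [1] still assume semi-smoothness for superlinear convergence. The failure of this sufficient condition, however, is not a lower bound for any algorithm. For strongly monotone quasilinear problems, linear convergence in function space is known for fixed point, Kačanov and damped Newton iterations, cf. [6, 9]. In [6] it is also noted that the radius of quadratic convergence depends on the mesh. The loss of fast convergence under mesh refinement has been analyzed in [13] for one particular method, the primal-dual active set strategy for obstacle and Signorini problems. Lower bounds for whole classes of second order methods are available in the oracle model, cf. [2, 3]. There, the objective is designed for the purpose and hidden from the method.

In our setting the integrand is fixed and the method knows the whole problem. We restrict only its operations: the coefficients of each subproblem have to be pointwise functions of the gradients computed so far and obey bounds fixed in advance. This includes every bounded, uniformly elliptic pointwise second order model, with or without memory, as well as damping and extrapolation. With $\Theta=|\alpha|/(1+\alpha)$ we prove that

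$$
\limsup_{k\to\infty}\|u_k-u_\rho\|_X^{1/k}\ \ge\ \frac{\Theta}{216} \tag{1.2}
$$

for all loads in a residual subset of $X^*$, where $u_\rho$ solves (1.1) and $u_k$ is the iterate after $k$ subproblems. One residual set serves all methods with the given bounds and tolerances. If the pointwise functions are Lipschitz-continuous, (1.2) holds for exact subproblem solutions. If they are merely measurable, like the generalized Hessian, it holds for suitable inexact solutions within any prescribed positive tolerances. Since the Proximal Gradient method contracts with factor $\Theta$, this determines the best rate in the class up to an absolute factor. We make no claim about any single smooth load.

The proof starts from the lamination formula of Tartar [16] and Francfort and Murat [7], by which the effective law of a sequential laminate of linear phases does not depend on the order of lamination. For nonlinear phases, as studied in [5], this formula is not available. We nest two laminates which differ only in this order, so that a level becomes visible to linear problems only after the level below it has been resolved. The bookkeeping resembles lower bounds for the number of rounds of color refinement in graphs, cf. [8]. The passage to function space uses the method of oscillating test functions [12].

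We now fix the standing assumptions. Let $\Omega=\,]0,1[^d$ with $d\ge2$, let $m\ge1$ and $\|v\|_X=\|\nabla v\|_{L^2}$, and equip $\mathbb M=\mathbb R^{m\times d}$ with the Frobenius product. We assume $c\ge0$, $\alpha>-\frac12$ and $\alpha\ne0$, and we set

$$
\kappa:=\min(1,1+2\alpha),\quad L:=\max(1,1+2\alpha),\quad \Theta:=\frac{L-\kappa}{L+\kappa}=\frac{|\alpha|}{1+\alpha},\quad q:=\frac{\Theta}{216}.
$$

With the projection $\Pi$ onto the unit ball of $\mathbb M$ we have $W'(\xi)=\xi+2\alpha(\xi-\Pi\xi)$. This map is $\kappa$-strongly monotone and $L$-Lipschitz. Hence $u_\rho$ is unique, depends continuously on $\rho$, and is characterized by

$$
-\operatorname{div}W'(\nabla u_\rho)+\rho+\mu_\rho=0,\qquad \mu_\rho\in\partial g(u_\rho). \tag{1.3}
$$

Here $\partial g(u)$ consists of the functions $\mu$ with $|\mu_i|\le c$ and $\mu_iu_i=c|u_i|$ almost everywhere. A *dyadic cube of level $r$* is an open cell of the grid $2^{-r}\mathbb Z^d$ in $\Omega$.

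The paper is organized as follows. Section 2 introduces the class of methods. In Section 3 we construct the laminates, and Section 4 transfers their properties to function space. Section 5 proves the lower bound, and Section 6 derives its consequences for convergence rates. We conclude in Section 7.

## 2 Pointwise Linearization Methods and their Properties

Some restriction on the second order model is unavoidable. A secant model between the current iterate and $u_\rho$ solves (1.1) in one step, cf. the slanting functions in [4]. We therefore describe what can be assembled from quantities that have already been computed.

### 2.1 Definition and Examples

Let $\mathcal A_\Lambda$ be the compact set of linear maps $A:\mathbb M\to\mathbb M$ with $A\xi:\xi\ge|\xi|^2/\Lambda$ and $|A\xi|\le\Lambda|\xi|$ for all $\xi$. We fix a non-decreasing sequence $(\Lambda_k)$ of positive integers, which may grow arbitrarily fast.

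**Definition 2.1.** In step $k\ge1$, a *pointwise linearization method* knows $\rho$ and the previous results $v_1,\dots,v_{k-1}\in X$. From these it selects, in any way,

- a number $\tau_k$ and a function $b_k\in L^2(\Omega,\mathbb R^m)$ with $|\tau_k|\le\Lambda_k$ and $\|b_k\|_{L^2}\le\Lambda_k$;
- for each dyadic cube $B$ of level $\Lambda_k$, two Borel maps $a_B:\mathbb M^{k-1}\to\mathcal A_{\Lambda_k}$ and $\phi_B:\mathbb M^{k-1}\to\mathbb M$, called *rules*, with $|\phi_B(\xi_1,\dots,\xi_{k-1})|\le\Lambda_k(1+\sum_i|\xi_i|)$.

On each $B$ we set $A_k:=a_B(\nabla v_1,\dots,\nabla v_{k-1})$ and $\Phi_k:=\phi_B(\nabla v_1,\dots,\nabla v_{k-1})$. The $k$-th *subproblem* is to find $\bar v_k\in X$ with

$$
-\operatorname{div}(A_k\nabla\bar v_k+\Phi_k)+\tau_k\rho+b_k=0, \tag{2.1}
$$

and the method receives some $v_k\in X$ with $\|v_k-\bar v_k\|_X\le1$. Its iterate $u_k$ is any element of

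$$
V_k:=\Big\{\sum_{i\le k}t_iv_i:\ |t_i|\le\Lambda_k\Big\}.
$$

The sequence $(v_k)$ is called a *run*, and the run is *exact* if $v_k=\bar v_k$ for all $k$. The method is *Lipschitz* if the rules of step $k$ are always $\Lambda_k$-Lipschitz.

The free term $b_k$ accounts for the non-smooth part. With $f=F_\rho-g$, the update step of [15] at $u$ is

$$
\Delta u(\omega):=\operatorname*{argmin}_{v\in X}\ f'(u)v+\tfrac12H_u(v,v)+\tfrac\omega2\|v\|_X^2+g(u+v)-g(u). \tag{2.2}
$$

Let $H_u(v,v)=\int_\Omega a(\nabla u)\nabla v:\nabla v\,dx$ with a Borel map $a$ into the symmetric elements of some $\mathcal A_\Lambda$. Then the optimality condition of (2.2) is (2.1) with

$$
A_k=a(\nabla u)+\omega I,\quad \Phi_k=W'(\nabla u),\quad \tau_k=1,\quad b_k\in\partial g\big(u+\Delta u(\omega)\big), \tag{2.3}
$$

and $\|b_k\|_{L^2}\le c\sqrt m$. Thus the solution of the entire non-smooth subproblem counts as one step.

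Starting from $u_0=0$, and with $(\Lambda_k)$ large enough, the generalized Hessian $a=W''$ yields a pointwise linearization method. Smoothed Hessians, the Kačanov coefficient and constant coefficients yield Lipschitz methods. Step lengths and extrapolation weights may result from arbitrary global computations as long as they respect the bounds.

### 2.2 Basic Estimates

Testing (2.1) with $\bar v_k$ gives

$$
\|\bar v_k\|_X\le\Lambda_k^2\Big(2+\|\rho\|_{X^*}+\sum_{i<k}\|v_i\|_X\Big). \tag{2.4}
$$

For fixed $k$ and bounded loads, $\bar v_k$ is therefore bounded uniformly over all methods and runs. We also record the standard upper bound against which our result is measured.

**Proposition 2.2.** *Let $\bar v_k$ solve (2.2) at $u_{k-1}$ with $H_u=0$ and $\omega=1+\alpha$, and let $u_k=u_{k-1}+v_k$. Then*

$$
\|u_k-u_\rho\|_X\le\Theta\|u_{k-1}-u_\rho\|_X+\|v_k-\bar v_k\|_X .
$$

*Proof.* The map $R(\xi):=\omega\xi-W'(\xi)=\alpha(2\Pi\xi-\xi)$ is $|\alpha|$-Lipschitz. We subtract (1.3) from the optimality condition and test with $e=u_{k-1}+\bar v_k-u_\rho$. By monotonicity of $\partial g$,

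$$
\omega\|e\|_X^2\le\int_\Omega\big(R(\nabla u_{k-1})-R(\nabla u_\rho)\big):\nabla e\,dx\le|\alpha|\,\|u_{k-1}-u_\rho\|_X\|e\|_X .
$$

The triangle inequality completes the proof. ∎

Started at zero, this Proximal Gradient method is a Lipschitz method once $\Lambda_1$ is large enough in terms of $\alpha$, $c$ and $m$.

## 3 Laminates which Linear Problems cannot Distinguish

All objects in this section are finite dimensional.

### 3.1 Definition and Effective Laws

A *laminate* is a finite binary tree. It is either a single leaf or a layering $[S,T]_{\theta,i}$ of two laminates, in which $S$ has volume fraction $\theta\in\,]0,1[$ and the layers have normal $e_i$, $i\in\{1,2\}$. We write $\theta_p$ and $\nu_p$ for the fraction and the normal at an inner node $p$. The weight $\vartheta_p$ of a node is the product of the volume fractions along its path from the root.

A *field* is a map $E$ from the leaves to $\mathbb M$. Its weighted mean is $\bar E$. Its jump $[E]_p$ is its mean over the first subtree of $p$ minus its mean over the second. We call $E$ *compatible* if $[E]_p\in\mathbb R^m\otimes\nu_p$ for all $p$, and we call $J$ *equilibrated* if $[J]_p\nu_p=0$ for all $p$. Induction over the tree shows that mean and jumps can be prescribed freely and that

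$$
\sum_{l}\vartheta_l\,J(l):E(l)=\bar J:\bar E+\sum_p\vartheta_p\theta_p(1-\theta_p)\,[J]_p:[E]_p . \tag{3.1}
$$

Hence the equilibrated fields form the orthogonal complement of the compatible fields of mean zero.

Now let each leaf $l$ carry a continuous, strongly monotone *law* $a_l:\mathbb M\to\mathbb M$. An *equilibrium* is a compatible field $E$ whose flux $J(l)=a_l(E(l))$ is equilibrated. By orthogonality and strong monotonicity there is exactly one equilibrium with a given mean. The map $\bar E\mapsto\bar J$ is the *effective law*. If all laws are affine, it is affine as well, and it is strongly monotone by (3.1).

A field is an equilibrium of $[S,T]_{\theta,i}$ if and only if it restricts to equilibria of $S$ and $T$ whose means and mean fluxes satisfy the two jump conditions at the root. We may therefore replace any subtree by a leaf carrying its effective law.

Our building blocks are

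$$
C^+(S,T):=\big[S,[S,T]_{1/3,\,2}\big]_{1/2,\,1},\qquad C^-(S,T):=\big[S,[S,T]_{1/3,\,1}\big]_{1/2,\,2}.
$$

The following lemma is a special case of the lamination formula [7, 16].

**Lemma 3.1.** *If $S$ and $T$ have affine effective laws, then $C^+(S,T)$ and $C^-(S,T)$ have the same effective law.*

*Proof.* Let $a(\xi)=A\xi+\Phi$ be the law of $S$. For $\pi\in\mathbb M$ put $\Gamma_i\pi:=z\otimes e_i$, where $z$ solves $\big(A(z\otimes e_i)\big)e_i=\pi e_i$. This defines a linear map because $A$ is positive definite.

Suppose that $T$ has mean field $\xi$ and mean flux $a(\xi)+\pi$. In $[S,T]_{\theta,i}$ the jump conditions hold if and only if $S$ has mean field $\xi+\Gamma_i\pi$. The layering then has mean field $\xi'=\xi+\theta\Gamma_i\pi$ and mean flux $a(\xi')+(1-\theta)\pi$. We apply this with $\theta=\frac13$ and then with $\theta=\frac12$. For either order of the normals, the mean field is

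$$
\xi''=\xi+\tfrac13(\Gamma_1+\Gamma_2)\pi
$$

and the mean flux is $a(\xi'')+\frac13\pi$. As $\xi$ varies, we obtain the same graph in both cases. ∎

### 3.2 Nested Laminates and Blind Functions

Let $P_0^-,P_0^+$ and $K_1,K_2,\dots$ be single leaves. We define

$$
P_{j+1}^\pm:=\big[C^\pm(P_j^-,P_j^+),\,K_{j+1}\big]_{1/12,\,2},\qquad T_N:=\big[P_{N+1}^-,P_{N+1}^+\big]_{1/2,\,1}.
$$

The tree $T_N$ contains exactly two copies $l^-,l^+$ of $K_{N+1}$. Each has weight $\frac{11}{24}$.

**Definition 3.2.** Let $0\le j\le N$. A function on the leaves of $T_N$ is *$j$-blind* if

- it takes the same values at corresponding leaves of all copies of $P_j^+$, and likewise of all copies of $P_j^-$;
- for each $i>j$, it takes the same value on all copies of $K_i$.

Thus $j$-blindness means being constant on the classes of a partition of the leaves. It is preserved by pointwise operations and by limits. For $j<N$ it implies $(j+1)$-blindness, and an $N$-blind function agrees at $l^-$ and $l^+$. The next result shows that a linear problem advances by at most one level.

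**Proposition 3.3.** *Let $j<N$, and let the leaves of $T_N$ carry laws $\xi\mapsto A(l)\xi+\Phi(l)$ with $A(l)\in\mathcal A_\Lambda$. If $A$ and $\Phi$ are $j$-blind, then every equilibrium is $(j+1)$-blind.*

*Proof.* For $i\ge j$, all copies of $P_i^+$ carry the same leaf laws and thus have a common effective law $a_i^+$. We define $a_i^-$ in the same way. For $i>j$, the laminates $C^\pm(P_{i-1}^-,P_{i-1}^+)$ have the same effective law by Lemma 3.1, and all copies of $K_i$ have the same law. Therefore $a_i^+=a_i^-$ for $i>j$.

We show by downward induction on $i>j$ that all copies of $P_i^+$ and $P_i^-$ have one common mean field. If the constituents of a laminate all have the same effective law, equal means satisfy every jump condition. By uniqueness, each constituent then has the mean of the whole. This settles $i=N+1$.

If the claim holds for $i$, the top layerings of all copies of $P_i^\pm$ pose the same problem for two phases. Hence all copies of $K_i$ carry the same value, and all copies of $C^\pm(P_{i-1}^-,P_{i-1}^+)$ have the same mean. For $i-1>j$ this mean is passed on unchanged to their constituents, because $a_{i-1}^+=a_{i-1}^-$.

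This proves the claim and the second condition of $(j+1)$-blindness. Finally, all copies of $P_{j+1}^+$ have the same leaf laws and the same mean, so they carry the same field. The same holds for $P_{j+1}^-$. ∎

### 3.3 The Nonlinear Response

In contrast, the nonlinear problem distinguishes $P_j^+$ from $P_j^-$ on every level. The leaves $K_j$ renew the kink of $W'$ on each level, which keeps the difference from decaying faster than geometrically.

Let $\xi_0:=e_1\otimes e_1\in\mathbb M$ and $\varsigma:=\operatorname{sign}\alpha$. Let $G$ be the $0$-blind field which equals $\varsigma\kappa\xi_0$ on the copies of $P_0^+$ and vanishes elsewhere. By $E^*$ we denote the equilibrium of $T_N$ with mean $\xi_0$ for the laws $W'+G(l)$. Its flux is $J^*=W'(E^*)+G$.

**Proposition 3.4.** *There is $q_1>q$, depending only on $\alpha$, such that for all $N$*

$$
\gamma_N:=|E^*(l^-)-E^*(l^+)|\ge\frac\kappa L\,q_1^{N+1}\qquad\text{and}\qquad\sum_l\vartheta_l|E^*(l)|^2\le2 .
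$$

*Proof.* We consider fields $(1+\varsigma s)\xi_0$ and fluxes $(1+\varsigma t)\xi_0$ with real $s$ and $t$. In these variables $W'$ reads $t=h(s)$, where all difference quotients of $h$ lie in $[\kappa,L]$ and

$$
h(s)=\kappa s\ \text{ on }[-2,0],\qquad h(s)=Ls\ \text{ on }[0,2].
$$

For the normal $e_2$ the jump conditions require equal values of $s$, so scalar laws are averaged. For the normal $e_1$ they require equal values of $t$, so the inverse laws are averaged. By induction and uniqueness, equilibria with a mean of this form are of this form, and every subtree has a scalar effective law with difference quotients in $[\kappa,L]$.

Let $h_j^\pm$ be the scalar law of $P_j^\pm$, and put $D:=(L-\kappa)/12$. We have $h_0^-=h$ and $h_0^+=h+\kappa$. For $j\ge1$, the law $h_j^\pm$ is $\frac{11}{12}h$ plus $\frac1{12}$ times the law of a subtree. For all $j$, its difference quotients therefore lie in

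$$
[\kappa,\kappa+D]\ \text{ on }[-2,0]\qquad\text{and}\qquad[L-D,L]\ \text{ on }[0,2]. \tag{3.2}
$$

Let $\delta_j:=h_j^+(0)-h_j^-(0)$, so that $\delta_0=\kappa$, and assume $0<\delta_j\le\kappa$. Subtracting a common constant from both laws, we may suppose that $h_j^-(0)=0$. Let $t^\pm$ be the mean flux of $C^\pm(P_j^-,P_j^+)$ at mean $s=0$. Then $\delta_{j+1}=(t^+-t^-)/12$.

In $C^+$ the outer copy of $P_j^-$ has some mean $\sigma$ and both inner constituents have mean $-\sigma$, where

$$
t^+=h_j^-(\sigma)=\tfrac13h_j^-(-\sigma)+\tfrac23h_j^+(-\sigma).
$$

Strong monotonicity gives $0<\sigma\le\delta_j/(3\kappa)\le\frac13$. By (3.2) we can write $t^+=a\sigma=\frac23\delta_j-b\sigma$ with $a\ge L-D$ and $\kappa\le b\le\kappa+D$. Thus

$$
\tfrac23\delta_j\ \ge\ t^+=\frac{2\delta_j}3\,\frac a{a+b}\ \ge\ \frac{2\delta_j}3\,\frac{L-D}{L+\kappa}.
$$

In $C^-$ the outer copy of $P_j^-$ has $s=t=0$. The inner constituents have means $2\sigma'$ and $-\sigma'$ with $h_j^-(2\sigma')=h_j^+(-\sigma')=2t^-$. Hence $2t^-=2a'\sigma'=\delta_j-b'\sigma'$ for some $a',b'\in[\kappa,L]$, and

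$$
0<t^-=\delta_j\,\frac{a'}{2a'+b'}\le\delta_j\,\frac L{2L+\kappa}.
$$

Combining both estimates yields $\delta_{j+1}\le\delta_j$ and

$$
\frac{\delta_{j+1}}{\delta_j}\ \ge\ \frac1{12}\Big(\frac{2(L-D)}{3(L+\kappa)}-\frac L{2L+\kappa}\Big)=\frac\Theta{36}\Big(\frac L{2L+\kappa}-\frac16\Big)=:q_1 .
$$

Since $L>\kappa$, we have $q_1>\Theta/216$. By induction, $\kappa q_1^j\le\delta_j\le\kappa$ for all $j$.

The two halves of $T_N$ have means $\pm\sigma$ with $h_{N+1}^-(\sigma)=h_{N+1}^+(-\sigma)$. The leaves $l^-$ and $l^+$ carry these same values, so $\gamma_N=2\sigma\ge\delta_{N+1}/L$.

Finally, the leaf values $s_l$ have mean zero, and (3.1) gives $\sum_l\vartheta_lt_ls_l=0$. Since $t_ls_l\ge\kappa s_l^2-\kappa|s_l|$, it follows that $\sum_l\vartheta_ls_l^2\le1$. This proves the second estimate. ∎

## 4 Transition to Function Space

We fix $N$ and realize $T_N$ in $\Omega$ with a ratio $n\in12\mathbb N$ between consecutive length scales. Constants in this section may depend on $N$ but not on $n$.

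### 4.1 Realization of Laminates

Give the root depth one, and put $y_p(x):=n^i\,x\cdot\nu_p$ for an inner node $p$ of depth $i$. A point $x\in\Omega$ descends from the root. At $p$ it enters the first subtree if the fractional part of $y_p(x)$ is less than $\theta_p$, and the second otherwise. Let $\ell_n(x)$ be the leaf it reaches, and let $\chi_p$ be the indicator function of the points passing through $p$.

All numbers $n\theta_p$ are integers. Hence $\{\chi_p=1\}$ is a union of cells of the grid $n^{-i}\mathbb Z^d$, and each of them is split at $p$ in the exact proportion $\theta_p$. The leaf $l$ thus occupies the fraction $\vartheta_l$ of every cell of $n^{-1}\mathbb Z^d$. Consequently,

$$
\int_\Omega\psi\big(x,\ell_n(x)\big)\,dx\to\int_\Omega\sum_l\vartheta_l\,\psi(x,l)\,dx\qquad\text{whenever all }\psi(\cdot,l)\in L^1(\Omega). \tag{4.1}
$$

Let $Z_n$ be the set of points at which some $y_p$ is within $n^{-1/2}$ of $\mathbb Z\cup(\theta_p+\mathbb Z)$. Then $|Z_n|\to0$.

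**Lemma 4.1.** *For each compatible field $E$ there are Lipschitz functions $z_n[E]$ with $\nabla z_n[E]=E\circ\ell_n$ outside $Z_n$. For each equilibrated field $J$ there are divergence-free functions $Y_n[J]:\Omega\to\mathbb M$ with $Y_n[J]=J\circ\ell_n$ outside $Z_n$. Both $\nabla z_n[E]$ and $Y_n[J]$ are bounded in $L^\infty$ uniformly in $n$.*

*Proof.* Let $p$ have depth $i$. The function $\chi_p$ is a product of factors $1_I(y_{p'})$ over the ancestors $p'$ of $p$, with periodic sets $I$. Replacing each $1_I$ by $\min\{1,\sqrt n\operatorname{dist}(\cdot,\mathbb R\setminus I)\}$ gives a function $\zeta_p$ which equals $\chi_p$ outside $Z_n$ and satisfies $|\nabla\zeta_p|\le Cn^{i-1/2}$.

Let $S_p$ be $1$-periodic with $S_p'=1-\theta_p$ on $]0,\theta_p[$ and $S_p'=-\theta_p$ on $]\theta_p,1[$. Then $\sigma_p:=n^{-i}\zeta_pS_p(y_p)$ has a uniformly bounded gradient, which equals $\chi_pS_p'(y_p)\nu_p$ outside $Z_n$. Telescoping along the path of $x$ shows that every field satisfies

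$$
E\circ\ell_n=\bar E+\sum_p\chi_pS_p'(y_p)\,[E]_p .
$$

We can therefore take

$$
z_n[E]:=\bar Ex+\sum_p\sigma_p[E]_p\nu_p,\qquad Y_n[J]:=\bar J+\sum_p\Big((\nabla\sigma_p\cdot\nu_p)[J]_p-\big([J]_p\nabla\sigma_p\big)\otimes\nu_p\Big).
$$

Each summand of $Y_n[J]$ is divergence-free because distributional derivatives commute. ∎

### 4.2 Profiles of Solutions to Linear Problems

Let $B\subset\Omega$ be an open cube, and let $n\to\infty$ along some sequence. We say that functions $\Psi_n$ have the *profile* $\Psi$ on $B$ if $\Psi(\cdot,l)\in L^2(B)$ for every leaf $l$ and

$$
\Psi_n-\Psi(\cdot,\ell_n)\to0\quad\text{in }L^2_{\rm loc}(B).
$$

A profile is $j$-blind or compatible if $\Psi(x,\cdot)$ has this property for almost every $x$.

We use the div-curl lemma [11] in the following form. Let $\Sigma_n$ be bounded in $L^2$ and let $\Xi_n\rightharpoonup0$ in $L^2$ on a bounded open set. If $\operatorname{div}\Sigma_n$ and $\operatorname{curl}\Xi_n$, taken row by row, are relatively compact in $H^{-1}$, then $\Sigma_n:\Xi_n\to0$ in the sense of distributions.

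**Lemma 4.2.** *Let $j<N$, and let $A_n:B\to\mathcal A_\Lambda$ and $\Phi_n$ have $j$-blind profiles on $B$. Suppose that $v_n$ is bounded in $H^1(B)$ and that $\operatorname{div}(A_n\nabla v_n+\Phi_n)$ is bounded in $L^2(B)$. Then a subsequence of $\nabla v_n$ has a compatible, $(j+1)$-blind profile on $B$.*

*Proof.* Let $A$ and $\Phi$ be the two profiles. Applying (4.1) to $\operatorname{dist}(A,\mathcal A_\Lambda)$ on compact subsets of $B$ shows that $A$ takes values in $\mathcal A_\Lambda$. We pass to a subsequence with $v_n\rightharpoonup v$ in $H^1(B)$.

Let $E(x,\cdot)$ be the equilibrium with mean $\nabla v(x)$ for the laws $\xi\mapsto A(x,l)\xi+\Phi(x,l)$, and let $J=AE+\Phi$ be its flux. Both depend continuously on these data and are bounded by $C(|\nabla v|+\max_l|\Phi(\cdot,l)|)$, so they belong to $L^2(B)$. By Proposition 3.3, $E$ is $(j+1)$-blind. We put $E_n:=E(\cdot,\ell_n)$ and $J_n:=J(\cdot,\ell_n)$. From (4.1) we obtain $\nabla v_n-E_n\rightharpoonup0$.

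Next we check that $\operatorname{curl}E_n$ is relatively compact in $H^{-1}(B)$. Write $E(x,\cdot)=\sum_\iota\varphi_\iota(x)E_\iota$ in a basis of the compatible fields. If the $\varphi_\iota$ are smooth with compact support, then $E_n-\sum_\iota\varphi_\iota\nabla z_n[E_\iota]\to0$ in $L^2$, and the curl of the sum is bounded in $L^2$. In general, approximating the $\varphi_\iota$ in $L^2$ approximates $E_n$ in $L^2$ uniformly in $n$, which gives the claim. The same argument with $Y_n$ applies to $\operatorname{div}J_n$.

For $0\le\varphi\in C_c^\infty(B)$, the div-curl lemma now yields

$$
\int_B\varphi\,(A_n\nabla v_n+\Phi_n-J_n):(\nabla v_n-E_n)\,dx\to0 .
$$

The first factor equals $A_n(\nabla v_n-E_n)$ plus the remainder

$$
\big(A_n-A(\cdot,\ell_n)\big)E_n+\Phi_n-\Phi(\cdot,\ell_n).
$$

This remainder tends to zero in $L^2_{\rm loc}(B)$ by dominated convergence, since $|E_n|\le\max_l|E(\cdot,l)|$. By ellipticity, $\int_B\varphi|\nabla v_n-E_n|^2dx\to0$. ∎

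## 5 Lower Bounds for Exact and Inexact Steps

We reserve one cube for each value of $N$. Choose dyadic cubes $Q_N$ with side lengths comparable to $N^{-2}$ whose concentric doubles $2Q_N$ lie in $\Omega\cap\{\frac1{N+1}<x_1<\frac1N\}$. These doubles are pairwise disjoint. Since $q_1>q$, Proposition 3.4 provides $N_0$ with

$$
\lambda_N:=\tfrac14\gamma_N|Q_N|^{1/2}\ge q^N\qquad\text{for }N\ge N_0 . \tag{5.1}
$$

### 5.1 Hard Loads

For fixed $N$ we abbreviate $z_n^*:=z_n[E^*]$ and define the open set

$$
U_{N,n}:=\big\{\rho\in X^*:\ \|\rho\|_{X^*}<N,\ \ \|\nabla u_\rho-\nabla z_n^*\|_{L^2(Q_N)}<1/n\big\}.
$$

**Lemma 5.1.** *Let $1\le k\le N$ and $\rho_n\in U_{N,n}$ with $n\to\infty$. For each $n$, consider the $k$-th subproblem in some run of some method for $\rho_n$. If its coefficients $A_k^n$ and $\Phi_k^n$ have $(k-1)$-blind profiles on a cube $B\subset Q_N$, then a subsequence of $\nabla\bar v_k^n$ has a compatible, $k$-blind profile on $B$.*

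*Proof.* Put $G_n:=Y_n[J^*]-W'(\nabla u_{\rho_n})$. By Lemma 4.1 and the definition of $U_{N,n}$, these functions have the $0$-blind profile $J^*-W'(E^*)=G$ on $Q_N$. From (1.3) we get $\rho_n=-\operatorname{div}G_n-\mu_{\rho_n}$, so (2.1) becomes

$$
\operatorname{div}\big(A_k^n\nabla\bar v_k^n+\Phi_k^n+\tau_k^nG_n\big)=b_k^n-\tau_k^n\mu_{\rho_n}.
$$

The right-hand side is bounded in $L^2$, and $\bar v_k^n$ is bounded in $X$ by (2.4). We pass to a subsequence along which $\tau_k^n$ converges and apply Lemma 4.2. ∎

### 5.2 Exact Steps and Lipschitz Rules

**Proposition 5.2.** *For each $N$ and all sufficiently large $n$, every exact run of a Lipschitz method for a load $\rho\in U_{N,n}$ satisfies $\operatorname{dist}(u_\rho,V_N)\ge\lambda_N$.*

*Proof.* Otherwise there are $n\to\infty$, loads $\rho_n\in U_{N,n}$, exact runs $(v_k^n)$ and combinations $u^n=\sum_{k\le N}t_k^nv_k^n$ with $|t_k^n|\le\Lambda_N$ and $\|u^n-u_{\rho_n}\|_X<\lambda_N$. The first $N$ steps involve finitely many rules. By the Arzelà–Ascoli theorem we may assume that these converge locally uniformly, and also that the $t_k^n$ converge.

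Suppose that $\nabla v_i^n$ has an $i$-blind profile $E_i$ on $Q_N$ for each $i<k$. By the uniform Lipschitz bounds and dominated convergence, $A_k^n$ and $\Phi_k^n$ have the profiles obtained by inserting $E_1,\dots,E_{k-1}$ into the limit rules. These profiles are $(k-1)$-blind. Lemma 5.1 then gives a $k$-blind profile for a subsequence of $\nabla v_k^n$.

By induction, a subsequence of $\nabla u^n$ has an $N$-blind profile $\Psi$, while $\nabla u_{\rho_n}$ has the profile $E^*$. We have $\Psi(x,l^-)=\Psi(x,l^+)$ and

$$
|\xi-E^*(l^-)|^2+|\xi-E^*(l^+)|^2\ge\tfrac12\gamma_N^2\qquad\text{for all }\xi\in\mathbb M. \tag{5.2}
$$

Applying (4.1) on a compact subset of $Q_N$ of half its measure, we obtain

$$
\liminf_{n\to\infty}\|u^n-u_{\rho_n}\|_X^2\ge\frac{11}{24}\cdot\frac{\gamma_N^2}2\cdot\frac{|Q_N|}2=\frac{11}6\lambda_N^2 .
$$

This is a contradiction. ∎

### 5.3 Inexact Steps and Measurable Rules

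A discontinuous rule may amplify the small deviation of a gradient from its profile. We use the admissible error in the subproblem to remove this deviation on most of $Q_N$.

For given $N$ and $n$, we call $v$ *$(j,r)$-clean* on a cube $B$ if $|\nabla v|\le r$ on $B$ and $\nabla v=E\circ\ell_n$ on $B\setminus Z_n$ for some $j$-blind field $E$ with $|E|\le r$. This property persists when $j$ or $r$ is increased and when $B$ is replaced by a subcube.

**Lemma 5.3.** *Let $1\le k\le N$, let $r\ge\Lambda_k$ be an integer, and let $0<\varepsilon<1$. There is an integer $r'\ge r$ such that the following holds for all $n\ge r'$.*

*Consider step $k$ of any run of any method for a load in $U_{N,n}$. Let $B\subset Q_N$ be a dyadic cube of level $r$ on which $v_1,\dots,v_{k-1}$ are $(k-1,r)$-clean. Then there is $w\in H_0^1(B,\mathbb R^m)$ with $\|\nabla w\|_{L^2}^2\le\varepsilon^2|B|$ such that $\bar v_k+w$ is $(k,r')$-clean on dyadic subcubes of $B$ of level $r'$ with total measure at least $(1-\varepsilon)|B|$.*

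*Proof.* Otherwise there is a sequence of counterexamples with $r'\to\infty$ and $n\ge r'$. As there are finitely many cubes of level $r$, we may assume that $B$ is fixed.

Since $r\ge\Lambda_k$, each counterexample uses a single pair of rules on $B$. Hence $A_k^n$ and $\Phi_k^n$ are uniformly bounded on $B$. On $B\setminus Z_n$ they are compositions of $\ell_n$ with uniformly bounded, $(k-1)$-blind functions on the leaves. Along a subsequence these functions converge, and their limits are profiles of $A_k^n$ and $\Phi_k^n$. By Lemma 5.1, a further subsequence of $\nabla\bar v_k^n$ has a compatible, $k$-blind profile $E$ on $B$.

Fix a dyadic rational $t\in\,]0,1[$ with $t^d>1-\varepsilon$. Divide $B$ into congruent dyadic cubes $B'$ and discard those which touch $\partial B$. The average $E_{B'}$ of $E(x,\cdot)$ over $B'$ is compatible and $k$-blind. Let $\psi_{B'}\in C_c^\infty(B')$ be rescaled copies of one cut-off function, equal to one on the concentric cubes $tB'$. We set

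$$
w_n:=\sum_{B'}\psi_{B'}\big(z_n[E_{B'}]-\bar v_k^n-c_{B',n}\big),
$$

where the constant $c_{B',n}$ gives the bracket mean zero on $B'$. Poincaré's inequality and (4.1) yield

$$
\limsup_{n\to\infty}\|\nabla w_n\|_{L^2}^2\le C_t\sum_{B'}\sum_l\vartheta_l\int_{B'}|E(x,l)-E_{B'}(l)|^2\,dx ,
$$

with $C_t$ independent of the subdivision. We fix a subdivision so fine that the right-hand side is below $\varepsilon^2|B|$ and the cubes $tB'$ have total measure above $(1-\varepsilon)|B|$.

On $tB'$ we have $\nabla(\bar v_k^n+w_n)=\nabla z_n[E_{B'}]$, which is bounded uniformly in $n$. For large $r'$, each $tB'$ is a union of dyadic cubes of level $r'$ up to a null set, and $\bar v_k^n+w_n$ is $(k,r')$-clean on all of them. This contradicts the choice of the counterexamples. ∎

### 5.4 The Lower Bound

We can now combine the estimates for all values of $N$.

**Theorem 5.4.** *Let the bounds $(\Lambda_k)$ and a non-increasing sequence of tolerances $\varepsilon_k\in\,]0,1]$ be given. There are open sets $U_N\subset X^*$ with the following properties, where $I(\rho):=\{N:\rho\in U_N\}$.*

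*a) For every $\rho\in X^*$, the distance from $\rho$ to $\bigcap_{N\ge M}U_N$ tends to zero as $M\to\infty$.*

*b) For every $\rho$, every exact run of a Lipschitz method satisfies*

$$
\operatorname{dist}(u_\rho,V_N)\ge q^N\qquad\text{for all }N\in I(\rho). \tag{5.3}
$$

*c) For every $\rho$, every pointwise linearization method has a run which satisfies (5.3) and*

$$
\|v_k-\bar v_k\|_X\le\varepsilon_{N(k)}\le\varepsilon_k,\qquad N(k):=\min\{N\in I(\rho):N\ge k\}.
$$

*If there is no such $N$, then $v_k=\bar v_k$.*

*Proof.* We put $U_N:=\emptyset$ for $N<N_0$. For $N\ge N_0$, let $r_{N,0}$ be the maximum of $\Lambda_N$ and the level of $Q_N$. For $k=1,\dots,N$, let $r_{N,k}$ be the number $r'$ which Lemma 5.3 provides for $r=r_{N,k-1}$ and $\varepsilon=\min\{\varepsilon_N,\frac1{2N}\}$.

We then set $U_N:=U_{N,n}$, where $n=n_N\ge\max\{r_{N,N},8/\lambda_N\}$ is so large that Proposition 5.2 applies and

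$$
\int_{2Q_N}|\nabla z_n^*|^2dx\le3|2Q_N|,\qquad\big|B\cap\{\ell_n=l^\pm\}\setminus Z_n\big|\ge\tfrac13|B| \tag{5.4}
$$

for all dyadic cubes $B$ of level $r_{N,N}$. This is possible by (4.1), Lemma 4.1 and Proposition 3.4.

a) Let $M\ge N_0$, and let $\psi_N\in C_c^\infty(2Q_N)$ be rescaled copies of one cut-off function with $\psi_N=1$ on $Q_N$. We define

$$
\tilde u:=u_\rho+\sum_{N\ge M}\psi_N\big(z_{n_N}^*-u_\rho-c_N\big),
$$

where $z_{n_N}^*$ belongs to the laminate $T_N$ and $c_N$ gives the bracket mean zero on $2Q_N$. With $O_M:=\bigcup_{N\ge M}2Q_N$, Poincaré's inequality and (5.4) give

$$
\|\tilde u-u_\rho\|_X^2\le C\int_{O_M}\big(1+|\nabla u_\rho|^2\big)\,dx\to0\qquad\text{as }M\to\infty .
$$

Let $\tilde\mu:=c\operatorname{sign}\tilde u$ componentwise on $O_M$ and $\tilde\mu:=\mu_\rho$ elsewhere. Then $\tilde\mu\in\partial g(\tilde u)$, and $\tilde\mu\to\mu_\rho$ in $L^2$. By (1.3), $\tilde u$ is the minimizer for the load $\tilde\rho:=\operatorname{div}W'(\nabla\tilde u)-\tilde\mu$, and $\tilde\rho\to\rho$. Moreover, $\nabla\tilde u=\nabla z_{n_N}^*$ on $Q_N$ for every $N\ge M$. As soon as $\|\tilde\rho\|_{X^*}<M$, the load $\tilde\rho$ belongs to all $U_N$ with $N\ge M$.

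b) This is Proposition 5.2 together with (5.1).

c) We construct the run inductively. After step $k$ we keep, for each $N\in I(\rho)$ with $N\ge k$, a family of dyadic cubes of level $r_{N,k}$ in $Q_N$ on which $v_1,\dots,v_k$ are $(k,r_{N,k})$-clean. Their total measure will be at least $(1-\frac1{2N})^k|Q_N|$. For $k=0$ we take all cubes of level $r_{N,0}$ in $Q_N$.

Once the method has selected its $k$-th subproblem, we apply Lemma 5.3 to every cube of the current families with $N\ge k$. Adding all resulting functions $w$ to $\bar v_k$ defines $v_k$, and the subcubes from the lemma form the new families. The cubes are disjoint, so

$$
\|v_k-\bar v_k\|_X^2\le\sum_{N\in I(\rho),\,N\ge k}\varepsilon_N^2|Q_N|\le\varepsilon_{N(k)}^2 .
$$

Now let $N\in I(\rho)$ and $u\in V_N$. After step $N$ the family covers at least half of $Q_N$. On each of its cubes, outside $Z_n$, the gradient $\nabla u$ takes one common value on $\{\ell_n=l^-\}$ and $\{\ell_n=l^+\}$. From (5.2) and (5.4) we infer

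$$
\|\nabla u-\nabla z_n^*\|_{L^2(Q_N)}^2\ge\frac13\cdot\frac{\gamma_N^2}2\cdot\frac{|Q_N|}2=\frac43\lambda_N^2 .
$$

Since $1/n\le\lambda_N/8$, it follows that $\|u-u_\rho\|_X\ge\big(\sqrt{4/3}-\frac18\big)\lambda_N\ge q^N$. ∎

## 6 Consequences for Convergence Rates

We first translate Theorem 5.4 into statements about rates and complexity.

**Corollary 6.1.** *For given bounds and tolerances, consider the runs described in parts b) and c) of Theorem 5.4.*

*a) There is a dense $G_\delta$ set of loads for which the iterates of all these runs satisfy (1.2). In particular, they converge neither Q- nor R-superlinearly.*

*b) There is a dense set of loads for which $\|u_k-u_\rho\|_X\ge q^k$ for all sufficiently large $k$.*

*c) For every open ball in $X^*$ and all sufficiently large $N$, the ball contains a load in $C_c^\infty(\Omega,\mathbb R^m)$ for which $\|u_k-u_\rho\|_X\ge q^N$ for all $k\le N$.*

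*Proof.* By Theorem 5.4 a), the open sets $\bigcup_{N\ge M}U_N$ are dense. Their intersection is a dense $G_\delta$ set by Baire's theorem, and on it $I(\rho)$ is infinite. This proves a). For b) we take $\bigcup_M\bigcap_{N\ge M}U_N$. For c) we note that the ball meets the open set $U_N$ for all large $N$, that $C_c^\infty$ is dense in $X^*$, and that $V_k\subset V_N$. ∎

If the bounds admit the Proximal Gradient method and $\varepsilon_k\le\Theta^k$, Proposition 2.2 shows that the best R-linear rate which can be guaranteed for a generic load lies in $[\Theta/216,\Theta]$. Likewise, the worst case number of subproblems needed for accuracy $\varepsilon\to0$, over the smooth loads in any ball, lies between

$$
\frac{\log(1/\varepsilon)}{\log(216/\Theta)}-O(1)\qquad\text{and}\qquad(1+o(1))\,\frac{\log(1/\varepsilon)}{\log(1/\Theta)} .
$$

The local theory in [15] controls inexact steps $\Delta s_k$ by the relative error criterion

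$$
\|\Delta u_k(\omega_k)-\Delta s_k\|_X\le\eta_k\|\Delta u_k(\omega_k)\|_X . \tag{6.1}
$$

The lower bound itself keeps the exact steps from being too short, which allows us to meet this criterion. In what follows, every trial step is counted, and $u_k$ is either $u_{k-1}+\Delta s_k$ or $u_{k-1}$.

**Corollary 6.2.** *Consider the inexact Proximal Newton method started at $u_0=0$, with a second order model as in (2.3) and any acceptance test. Let its parameters be chosen in any way subject to $0\le\omega_k\le\bar\omega_k$ and $\eta_k\ge\underline\eta_k>0$, where $(\bar\omega_k)$ and $(\underline\eta_k)$ are fixed in advance. Then, for every load in a dense $G_\delta$ subset of $X^*$, there are steps satisfying (6.1) whose iterates satisfy (1.2).*

*Proof.* We choose $(\Lambda_k)$ such that (2.3) is admissible. Let $u=u_{k-1}$, $\Delta u=\Delta u_k(\omega_k)$ and $e=u+\Delta u-u_\rho$. Subtracting (1.3) from (2.1) and testing with $e$ gives

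$$
\kappa\|e\|_X^2\le\int_\Omega\big(W'(\nabla u+\nabla\Delta u)-W'(\nabla u)-A_k\nabla\Delta u\big):\nabla e\,dx\le(L+\Lambda_k)\|\Delta u\|_X\|e\|_X .
$$

Hence $\|u-u_\rho\|_X\le C_k\|\Delta u\|_X$ with $C_k:=1+(L+\Lambda_k)/\kappa$.

We apply Theorem 5.4 with $\varepsilon_N:=q^N\min_{k\le N}\min\{1,\underline\eta_k/C_k\}$. For a load with infinite $I(\rho)$ we take $\Delta s_k=v_k$ from part c). Since $u_{k-1}\in V_{N(k)}$, estimate (5.3) yields $\|\Delta u\|_X\ge q^{N(k)}/C_k$. Therefore

$$
\|\Delta u-\Delta s_k\|_X\le\varepsilon_{N(k)}\le\underline\eta_k\|\Delta u\|_X ,
$$

which implies (6.1). Corollary 6.1 a) completes the proof. ∎

Criterion (6.1) is the only inexactness hypothesis of [15, Theorem 3.2]. We do not impose the additional subgradient criterion which [15] uses for globalization.

*Remark 6.3.* The assumptions $\alpha\ne0$ and $d\ge2$ are needed. For $\alpha=0$, one exact Proximal Newton step solves (1.1). For $d=1$ and $c=0$, let $v_1''=\rho$. Then $u_\rho'=(W')^{-1}(v_1'+\xi)$ for a constant $\xi$. If $\Lambda_k\to\infty$, this Lipschitz rule eventually becomes admissible, and an exact run reaches $u_\rho$ in finitely many steps.

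*Remark 6.4.* Strict complementarity does not help. The measure of $\{|\nabla u_\rho|=1\}$ is upper semi-continuous in $\rho$. It vanishes on a dense set of loads, because for $t>0$ the function $tu_\rho$ is the minimizer for the load $\operatorname{div}W'(t\nabla u_\rho)-\mu_\rho$, and $\{|\nabla u_\rho|=1/t\}$ is a null set for all but countably many $t$. It thus vanishes on a dense $G_\delta$ set, which we may intersect with the set in Corollary 6.1 a).

## 7 Conclusion

We have shown that the superlinear convergence theorem of [15] cannot be extended to all loads of the convex model problem (1.1), and that no other pointwise linearization within bounds fixed in advance restores it. For generic loads, such methods improve the R-linear rate $\Theta$ guaranteed by the Proximal Gradient method by at most the factor $216$. This applies to exact steps for Lipschitz rules and to worst case steps of any prescribed accuracy for measurable rules.

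Several questions remain open. For large $\alpha$ the upper bound $\Theta$ tends to one while our lower bound stays small, so the dependence of the complexity on the condition number is not determined. We have not treated discontinuous rules combined with exact subproblem solutions. Finally, the loads in Corollary 6.1 a) and b) have structure on arbitrarily fine scales. Superlinear convergence is thus not excluded for an individual regular load, such as the constant force field in [15], nor for methods which adapt their spatial resolution to the load without a bound fixed in advance.
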